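\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hd}[1]{\par\vspace{3mm}{\bf #1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Dimension-free inversion of the Chebyshev--Chernoff inequality\\
for concentrated random vectors,\\
and a Bernoulli theorem without independence}

\vspace{5mm}
{\bf Abstract}
\end{center}

We show that a {\it lower} bound $e^{\phi}$ for the moment generating function of a random vector, together with convex concentration at the conjugate rate $\phi^*$, gives dimension-free lower bounds for the tail of every seminorm and for every expected supremum of linear forms. The function $\phi$ must belong to one of two explicit classes, which contain the Gaussian, Rademacher and power envelopes. No independence, log-concavity or density is assumed. In particular, the Bednorz--Lata{\l}a theorem on Bernoulli processes holds for bounded dependent variables that have Gaussian convex concentration and whose moment generating function dominates that of small independent signs.

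\section{Definitions. Earlier work. The problem.}

Let $\xi$ be a centered random vector in $\R^n$. For $\lambda\in\R^n$ and a finite set $T\subset\R^n$ put
$$
\Lambda_\xi(\lambda)=\ln\E e^{\ip{\lambda}{\xi}},\qquad
S_\xi(T)=\E\max_{t\in T}\ip{t}{\xi}.
$$
The Euclidean norm is $|\cdot|$, and $\phi^*$ is the Young--Fenchel transform of $\phi$. We write $G$ for a standard Gaussian vector and $\varepsilon$ for a vector of independent symmetric signs.

The Chebyshev--Chernoff inequality turns an upper bound for $\Lambda_\xi$ into upper bounds for tails. Ostrovsky and Sirota [12] asked what follows from the opposite hypothesis
$$
\Lambda_\xi(\lambda)\ge\phi(\lambda),\qquad \lambda\in\R^n. \eqno(1.1)
$$
They treat $n=1$, adding either convexity of the logarithmic tail (the unilateral approach) or a matching upper bound (the bilateral approach); see also [20]. They end by proposing the problem for random vectors.

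A scalar inversion can be applied to each linear form. But a norm is a maximum of many linear forms, and the scalar bound misses its expected size. The substantial question is the following.

\hd{When does (1.1) bound the tail of every norm of $\xi$ from below, at the right scale and with constants that do not depend on the dimension?}
\vspace{3mm}

A matching upper bound for $\Lambda_\xi$ is not enough (Example 6.4). We shall assume instead that the upper bound holds for enlargements of convex sets.

\hd{Definition 1.1.} The function $\phi$ is {\it admissible} if $\phi=\theta^*$, where $\theta$ is of one of the following types.

{\it Type A.} There are a subspace $F\subset\R^N$, numbers $b_i\in[1,\infty]$ and a linear map $A:\R^N\to\R^n$ such that
$$
\theta(y)=\min\{|z|^2/2:\ z\in D,\ Az=y\},\quad
D=\{z\in F:\ |z_i|\le b_i\ \forall i\}. \eqno(1.2)
$$
Here $\min\emptyset=\infty$. For this type we set $q=2$, $\kappa=1$.

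{\it Type B.} The function $\theta$ is finite, even and convex, and vanishes exactly at $0$. For some $q>1$, $\kappa\ge1$ it satisfies
$$
\theta(\delta y)\le\delta^q\theta(y),\qquad 0\le\delta\le1, \eqno(1.3)
$$
$$
\theta(x+y)+\theta(x-y)\le2\theta(x)+\kappa\theta(y). \eqno(1.4)
$$

In both cases $\theta$ is even, convex, lower semicontinuous and superlinear, and (1.3) holds. Type A contains the Gaussian envelopes. Up to a factor $2$ in the argument, it also contains $\Lambda_\eta$ for every Rademacher sum $\eta=\sum\varepsilon_ix_i$. Type B contains $\theta(y)=\sum[(1+y_i^2)^{q/2}-1]$ for $1<q\le2$, for which $\phi(\lambda)\asymp\sum\max(\lambda_i^2,|\lambda_i|^p)$ with $p=q/(q-1)$.

\hd{Definition 1.2.} The vector $\xi$ is {\it $\theta$-concentrated with constant $\beta\ge1$} if, for every closed convex $K$ and every $u>0$,
$$
\Prob(\xi\in K)\ \Prob\big(\xi\notin K+\beta\{\theta\le u\}\big)\le4e^{-u}. \eqno(1.5)
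$$

\hd{We prove that for admissible $\phi$, conditions (1.1) and (1.5) force $\xi$ to dominate every vector $\eta$ with $\Lambda_\eta\le\phi$:}
$$
S_\eta(T)\le C\,S_\xi(T),\qquad
\Prob(\|\eta\|>Cx)\le C\,\Prob(\|\xi\|>x).
$$
This holds for all finite $T$, all seminorms and all $x>0$, with $C=C(\beta,q,\kappa)$. It is Theorem 4.1.

\vspace{3mm}
Let us compare this with what is known. For $\xi=G$ the first inequality is Talagrand's subgaussian comparison theorem, a form of the majorizing measure theorem [17]; see [5] for its convex order version. For $\xi=2\varepsilon$ it is the dual form of the Bernoulli conjecture, proved by Bednorz and Lata{\l}a [1]. Other vectors with independent coordinates are treated in [6], [7], [18]. The classical proofs use concentration {\it and} a Sudakov minoration. For signs they also use the contraction principle and other consequences of independence.

For dependent coordinates, Pathak and Zhivotovskiy [13] obtain the Gaussian lower bound when the relative entropy between translates of $\xi$ grows at most quadratically. That condition excludes bounded and discrete laws. Bednorz, Martynek and Meller [2] prove the Sudakov minoration for unconditional log-concave vectors.

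In our result the only lower bound assumed is (1.1), which concerns one linear form at a time. The proof uses neither the majorizing measure theorem nor the Bernoulli theorem.

Several of its ideas come from elsewhere. Treating the maximizer as a random vector goes back to Fernique (see [5]), and measuring its descriptions by mutual information follows Liu [9]. Zadik has given a Bayesian proof of the Gaussian theorem. We also recall an announcement by Liu and Zadik for independent signs, which we have not consulted, and we claim no priority for an information-theoretic proof in that case. Lemma 2.3 is a variant of the transport inequalities of Marton, Maurey and Gozlan--Roberto--Samson--Tetali [10], [11], [4]. Concentration at the rate given by the Cram\'er transform was studied in [8]. The greedy refinement in Section 3 is in the spirit of [3].

\section{Auxiliary estimates: tilting and transport.}

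We write $H(\nu|\mu)$ for relative entropy, $I$ for mutual information and ${\cal L}$ for a law. Besides the chain rule and the data processing inequality, we use
$$
\int f\,d\nu\le H(\nu|\mu)+\ln\int e^f d\mu, \eqno(2.1)
$$
$$
\E H({\cal L}(X|U)\,|\,\mu)=I(U;X)+H({\cal L}(X)|\mu). \eqno(2.2)
$$

In this section $\phi=\theta^*$ is admissible, and $\xi$ is centered, has law $\mu$ and satisfies (1.1), (1.5). Taking a large ball for $K$ in (1.5) shows that $\Lambda_\xi$ is finite everywhere, because $\theta$ is superlinear. The letter $C$ denotes constants depending only on $\beta,q,\kappa$.

\hd{Lemma 2.1.} {\it Let $d,y\in\R^n$ and $\theta(y)<\infty$. There is a law $\nu$ such that $H(\nu|\mu)\le\theta(y)$ and $\int\ip{d}{x}\,d\nu\ge\ip{d}{y}$.}

\hd{Proof.} Put $r=\ip{d}{y}$ and $L(s)=\Lambda_\xi(sd)$. If $r\le0$, take $\nu=\mu$. Let $r>0$. By (1.1), $sr-L(s)\le\theta(y)$ for all $s$.

If $L'(s)=r$ for some $s>0$, take $d\nu=e^{s\ip{d}{x}-L(s)}d\mu$, whose entropy is $sr-L(s)$. Otherwise $\ip{d}{\xi}\le r$ a.s., and
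$$
\Prob(\ip{d}{\xi}=r)=\lim_{s\to\infty}e^{L(s)-sr}\ge e^{-\theta(y)}.
$$
In this case condition $\mu$ on that event. Q.E.D.

\vspace{3mm}
For a seminorm $\|\cdot\|$ put
$$
\sigma(u)=\max\{\|y\|:\ \theta(y)\le u\}.
$$
This function is concave and nondecreasing, and $\sigma(0)=0$. The next lemma is the scalar inversion.

\hd{Lemma 2.2.} {\it There is $u_0=u_0(\beta,q)\ge1$ such that, if $u\ge u_0$ and $\Prob(\|\xi\|>x)\le e^{-u}$, then
$$
\sigma(u)\le Cx,\qquad \E\|\xi\|\le Cx.
$$
In particular, $\sigma(1)\le C\,\E\|\xi\|$.}

\hd{Proof.} Define $\delta$ by $\delta^{q-1}=1/(8\beta)$, and $u_0$ by $9e^{-u_0/2}=\delta/(8\beta)$. The set $K=\{\|\cdot\|\le x\}$ has probability at least $1/2$, so (1.5) gives
$$
\Prob(\|\xi\|>x+\beta\sigma(v))\le8e^{-v},\qquad v>0.
$$
If $\sigma(u)=0$, then $\sigma\equiv0$ and $\|\xi\|\le x$ a.s. Otherwise put
$$
\zeta=\frac{u\,(\|\xi\|-x)_+}{\beta\sigma(u)}.
$$
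Then $\Prob(\zeta>v)\le e^{-u}$ for $0\le v\le u$. By concavity of $\sigma$, also $\Prob(\zeta>v)\le8e^{-v}$ for $v\ge u$. Hence $\E e^{\zeta/2}\le1+9e^{-u/2}$, and in particular $\E\zeta\le1$.

Choose $y$ and $t$ with $\theta(y)\le u$, $\ip{t}{y}=\sigma(u)$ and $\ip{t}{\cdot}\le\|\cdot\|$. For $s=u/(2\beta\sigma(u))$ we get
$$
\frac{\delta u}{2\beta}-\delta^qu
\le\ip{st}{\delta y}-\theta(\delta y)
\le\Lambda_\xi(st)\le sx+9e^{-u/2}.
$$
Thus $sx\ge\delta u/(4\beta)$, that is, $\sigma(u)\le2x/\delta$. Further, $\E\|\xi\|\le x+\beta\sigma(u)\le Cx$. For the last assertion take $u=u_0$ and $x=e^{u_0}\E\|\xi\|$, and use Markov's inequality. Q.E.D.

\hd{Lemma 2.3.} {\it Suppose $H_i=H(\nu_i|\mu)<\infty$, $i=1,2$. Let $X_1\sim\nu_1$, and let $W$ be a finite-valued function of $X_1$. There is a coupling of $W$ with $X_2\sim\nu_2$ such that $Z=\E[X_1|W]-\E[X_2|W]$ satisfies}
$$
\E\theta(Z/\beta)\le2(H_1+H_2+3).
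$$

\hd{Proof.} Put $c(z)=\theta(z/\beta)/2$. Let $f$ be a maximum of finitely many affine functions, and let $g(x)=\inf_z[f(x-z)+c(z)]$. The function $g$ is finite, convex and Lipschitz. From (1.5) with $K=\{f\le r\}$ and $u=2(s-r)$,
$$
e^{-2r}\mu(f\le r)\cdot e^{2s}\mu(g>s)\le4 .
$$
This is trivial for $s\le r$, so it holds for all $r,s$. Hence there is a number $a$ with
$$
\mu(f\le r)\le2e^{2(r-a)},\qquad \mu(g>s)\le2e^{-2(s-a)}
$$
for all $r,s$. It follows that $\int e^{a-f}d\mu\le3$ and $\int e^{g-a}d\mu\le3$. By (2.1),
$$
\int g\,d\nu_1-\int f\,d\nu_2\le H_1+H_2+3. \eqno(2.3)
$$

Let $p_w=\Prob(W=w)>0$ and $x_w=\E[X_1|W=w]$. As the coupling varies, the families $y_w=\E[X_2|W=w]$ form a convex compact set ${\cal K}$. By the minimax theorem,
$$
\min_{y\in\cal K}\sum_wp_wc(x_w-y_w)
=\sup_{(\lambda_w)}\Big\{\sum_wp_w\big[\ip{\lambda_w}{x_w}-c^*(\lambda_w)\big]
-\max_{y\in\cal K}\sum_wp_w\ip{\lambda_w}{y_w}\Big\}.
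$$
By Kantorovich duality, the last maximum is the infimum over real $(a_w)$ of
$$
\int f\,d\nu_2+\sum_wp_wa_w,\qquad f=\max_w\big(\ip{\lambda_w}{\cdot}-a_w\big).
$$
For this $f$ we have $g(x_w)\ge\ip{\lambda_w}{x_w}-a_w-c^*(\lambda_w)$. Also $\sum p_wg(x_w)\le\int g\,d\nu_1$ by Jensen's inequality. So (2.3) bounds the minimum by $H_1+H_2+3$. Q.E.D.

\section{Auxiliary estimates: chains of descriptions.}

This section concerns only an admissible $\theta$. All random variables in it take finitely many values, and the probability space is enlarged when necessary.

For a random vector $v$ and $h>0$ put
$$
[v]_h=\max\{\E\ip{v}{z}:\ \E\theta(z)\le h\}.
$$
By Jensen's inequality, $z$ may be taken to be a function of $v$. The quantity $[v]_h$ increases with $h$, and $[v]_{ah}\le a[v]_h$ for $a\ge1$.

\hd{Definition 3.1.} A {\it chain of level $J$} for a random vector $t$ is a sequence $U_0,U_1,\ldots$ with the following properties. The variable $U_0$ is constant, each $U_j$ determines $U_{j-1}$, the sequence stabilizes at a variable that determines $t$, and
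$$
I(U_j;t)\le2^jJ.
$$
Its {\it increments} are $d_j=\E[t|U_j]-\E[t|U_{j-1}]$. Put
$$
\Gamma(t)=\inf\sum_{j\ge1}[d_j]_{2^j},
$$
the infimum being over chains of level $1$.

\vspace{3mm}
Delaying a chain of level $J=2^i$ by $i$ steps gives a chain of level $1$. Therefore every chain of such a level satisfies
$$
\sum_{j\ge1}[d_j]_{2^jJ}\ge\Gamma(t). \eqno(3.1)
$$

\hd{Definition 3.2.} The {\it defect} of a description $U$ of $t$ at scale $h$ is
$$
\Delta(U,h)=\sup\big\{\E\ip{t-\E[t|U]}{Z}:\ \E\theta(Z)\le h,\ I(Z;t|U)\le h\big\}.
$$
It measures how well the undescribed part of $t$ can correlate with a small vector that carries little further information about $t$.

\hd{Theorem 3.1.} {\it Let $k=2^m$, $m\ge0$, and $\Gamma'>\Gamma(t)$. There is a chain of level $16k$ such that
$$
\sum_{j\ge1}\Delta(U_j,2^j)\le C_1\Gamma'/k. \eqno(3.2)
$$
The constant $C_1$ depends only on $\kappa$.}

\hd{Proof.} Fix a chain $(V_l)$ of level $1$ whose increments $e_l$ satisfy $\sum[e_l]_{2^l}\le\Gamma'$. Suppose it stabilizes at $\omega=V_L$, $L\ge1$.

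\hd{1. The construction.} We build a growing list of random variables, called the {\it record}, in stages $j=1,\ldots,L$. At the start of stage $j$ we adjoin $V_{j+m}$. Then we make $k$ steps.

Let $R_s$ be the record before a step $s$ of stage $j$. Choose $Z_s$ that satisfies the constraints defining $\Delta(R_s,2^j)$ and attains at least half of the supremum. Generate it from $(t,R_s)$ with fresh randomness, and adjoin it. The vectors
$$
M_s=Z_s-\E[Z_s|R_s]
$$
are martingale differences, and $\E\ip{t}{M_s}\ge\Delta(R_s,2^j)/2$. For type A, some integers are also adjoined after each step, as described in part 3.

Let $U_j$ be the record of least defect among the $k$ records $R_s$ of stage $j$. Put $U_j=U_L$ for $j>L$. Since $U_L$ determines $t$, its defect is zero. Thus
$$
\sum_{j\ge1}\Delta(U_j,2^j)\le\frac2k\sum_s\E\ip{t}{M_s}
=\frac2k\sum_l\sum_s\E\ip{e_l}{M_s}. \eqno(3.3)
$$
We must bound the double sum by a constant multiple of $\Gamma'$, and check the level of $(U_j)$.

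\hd{2. Type B.} Taking $x=y$ in (1.4) gives $\theta(2y)\le(\kappa+2)\theta(y)$. Hence $\E\theta(M_s)\le(\kappa+2)2^j$ in stage $j$, and
$$
[v]_h\le\tfrac12[v]_{(\kappa+2)h}. \eqno(3.4)
$$
If $M$ is centered, then $\E\theta(x-M)\ge\theta(x)$, so (1.4) gives $\E\theta(x+M)\le\theta(x)+\kappa\E\theta(M)$. Consequently the sum $\Sigma_j$ of the vectors $M_s$ of stage $j$ satisfies
$$
\E\theta(\Sigma_j)\le\kappa(\kappa+2)2^{j+m}.
$$
For $l\le j+m$ we have $\E\ip{e_l}{\Sigma_j}=0$, because $e_l$ is known at the start of the stage. For $l>j+m$ this expectation is at most $\kappa(\kappa+2)[e_l]_{2^{j+m}}$. By (3.4), the sum of these bounds over $j<l-m$ is at most $C(\kappa)[e_l]_{2^l}$. This gives (3.2).

\hd{3. Type A.} Let $z_s\in D$ be the minimizer in (1.2) for $y=Z_s$, and put $\bar z_s=z_s-\E[z_s|R_s]$. In stage $j$,
$$
M_s=A\bar z_s,\quad \bar z_s\in F,\quad |\bar z_{s,i}|\le2b_i,\quad
\E|\bar z_s|^2\le2^{j+1}. \eqno(3.5)
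$$

The number $[e_l]_{2^l}$ is the maximum of $\E\ip{A^Te_l}{z}$ over $V_l$-measurable $z\in F$ with $|z_i|\le b_i$ and $\E|z|^2\le2^{l+1}$. This is a finite-dimensional problem. The support function of this intersection is the infimal convolution of the three support functions, and the infimum is attained [15, Theorem 20.1]. So there are $V_l$-measurable vectors $v_l,w_l$ with $A^Te_l-v_l-w_l\in F^\perp$ and
$$
\E\sum_ib_i|v_{l,i}|+2^{(l+1)/2}(\E|w_l|^2)^{1/2}=[e_l]_{2^l}. \eqno(3.6)
$$
Here $v_{l,i}=0$ if $b_i=\infty$. We have $\ip{e_l}{M_s}=\ip{v_l+w_l}{\bar z_s}$.

Stages with $j+m\ge l$ contribute nothing to $\sum_s\E\ip{w_l}{\bar z_s}$. By orthogonality of the $\bar z_s$,
$$
\sum_s\E\ip{w_l}{\bar z_s}\le(\E|w_l|^2)^{1/2}\sum_{j<l-m}2^{(j+m+1)/2}
\le3\cdot2^{(l+1)/2}(\E|w_l|^2)^{1/2}. \eqno(3.7)
$$

It remains to control $v=\sum_lv_l$. This is the purpose of the additional integers. For each $i$ with $b_i<\infty$, keep a {\it remainder} $r_i$, initially the $i$-th coordinate $v^i$ of $v$, and a {\it counter}, initially $0$. After adjoining $Z_s$, add $\bar z_{s,i}$ to the counter. If its modulus is now at least $b_i$, we {\it read} coordinate $i$ as follows.
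\begin{itemize}
\item Put $\tau_i=\E[\,|r_i|\mid R_s,Z_s]$.
\item Adjoin a nearest integer $N_i$ to $r_i/\tau_i$, with $N_i=0$ if $\tau_i=0$.
\item Replace $r_i$ by $r_i-\tau_iN_i$, and reset the counter to $0$.
\end{itemize}
Remainders and counters are carried over from one stage to the next.

At all times $v^i-r_i$ is determined by the record. So in $\E[v^i\bar z_{s,i}]$ we may replace $v^i$ by the remainder at the start of step $s$.

Let $r_i^{(p)}$ be the remainder after the $p$-th reading, with $r_i^{(0)}=v^i$, and with $r_i^{(p)}=0$ if that reading never occurs. The event that reading $p+1$ occurs at step $s$ is determined by $(R_s,Z_s)$. On this event the new remainder has modulus at most $\tau_i/2$. Summing over $s$ gives
$$
\E|r_i^{(p+1)}|\le\tfrac12\E|r_i^{(p)}|.
$$
Between readings the remainder is constant, and by (3.5) the counter never exceeds $3b_i$ in modulus. Therefore
$$
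\sum_s\E[v^i\bar z_{s,i}]\le3b_i\sum_{p\ge0}\E|r_i^{(p)}|\le6b_i\E|v^i|. \eqno(3.8)
$$
By (3.6)--(3.8), the double sum in (3.3) is at most $6\Gamma'$.

We also need the entropy of the readings. Since $|N_i|\le2|r_i|/\tau_i$, the conditional mean of $|N_i|$ is at most $2$. So its conditional entropy is at most $2+\ln\sum_{p\in\mathbb Z}e^{-|p|}<3$.

To count the readings of coordinate $i$, add the squares of its counter at all past readings to the square of its current counter. At step $s$ the expectation of this sum grows by $\E\bar z_{s,i}^2$. Since $b_i\ge1$, the sum is at least the number of readings. Hence the expected number of all readings in stages $1,\ldots,j$ is at most $\sum_s\E|\bar z_s|^2\le4k2^j$. Their total conditional entropy is at most $12k2^j$.

\hd{4. The level.} As $U_j$ contains $V_{j+m}$, and $\omega$ determines $t$,
$$
I(U_j;t)\le k2^j+I(U_j;\omega|V_{j+m}).
$$
Expand the last term by the chain rule along the record. The variables $V_l$ contribute zero. Any other variable $Q$, adjoined to a record $R$, contributes
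$$
I(Q;\omega|R,V_{j+m})\le I(Q;\omega|R),
$$
because $V_{j+m}$ is a function of $\omega$. For $Q=Z_s$ in stage $j'$, the right side equals $I(Z_s;t|R_s)\le2^{j'}$. These terms sum to at most $2k2^j$. For a reading, the right side is at most its conditional entropy. Altogether $I(U_j;t)\le(1+2+12)k2^j$. Q.E.D.

\section{Main result. Unilateral approach.}

\hd{Theorem 4.1.} {\it Let $\phi=\theta^*$ be admissible. Let $\xi$ be centered and $\theta$-concentrated with constant $\beta$, and let $\eta$ be a random vector such that
$$
\Lambda_\eta(\lambda)\le\phi(\lambda)\le\Lambda_\xi(\lambda),\qquad\lambda\in\R^n.
$$
There is a constant $C$, depending only on $\beta,q,\kappa$, with the following properties.

{\bf A.} For every finite $T\subset\R^n$, \ $S_\eta(T)\le C\,S_\xi(T)$.

{\bf B.} For every seminorm and every $x>0$,
$$
\Prob(\|\xi\|>x)\ge C^{-1}\,\Prob(\|\eta\|>Cx).
$$

{\bf C.} For every even convex $f:\R^n\to\R$, \ $\E f(\eta/C)\le\E f(\xi)$.}

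\hd{Proof.} The central estimate is
$$
\Gamma(t)\le C\,S_\xi(T)\quad\mbox{for every random vector $t$ with values in $T$.} \eqno(4.1)
$$

\hd{Outline.} We couple $t$ with $\xi$ one scale at a time. At each scale we tilt $\mu$ slightly towards the next increment of $t$, and then transport the result back so that the law of $\xi$ is restored. Tilts of size $\delta$ gain $\delta\,\Gamma(t)$ in total. They cost entropy only of order $\delta^q$, so Theorem 3.1 bounds the loss in transport by a multiple of $\delta^q\,\Gamma(t)$. Since $q>1$, the gain is the larger.

\hd{1. The coupling.} Let $k=2^m$, to be chosen below, and put $\delta=(32k)^{-1/q}$. Take the chain $(U_j)$ of Theorem 3.1, with increments $d_j$, stabilizing at $U_L$. Choose $U_j$-measurable $y_j$ with
$$
\E\theta(y_j)\le16k2^j,\qquad \E\ip{d_j}{y_j}=[d_j]_{16k2^j}.
$$
By (1.3), $\E\theta(\delta y_j)\le2^{j-1}$.

Fix $\epsilon>0$. We construct joint laws of $(U_j,X_j)$, $0\le j\le L$, with $X_j\sim\mu$ and $I(U_j;X_j)\le2^j$. For $j\ge1$, the pair $(U_{j-1},X_j)$ will have the same law as $(U_{j-1},X_{j-1})$, and
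$$
\E\ip{d_j}{X_j}\ge\delta[d_j]_{16k2^j}-10\beta\,\Delta(U_{j-1},2^{j-1})-\epsilon. \eqno(4.2)
$$

There is nothing to do for $j=0$. Let $j\ge1$, and write $U=U_{j-1}$, $h=2^{j-1}$. Conditionally on $(t,U_j)$, draw $X'$ from the law of Lemma 2.1 with $d=d_j$ and $y=\delta y_j$. This law depends only on $U_j$. We have
$$
\E\ip{d_j}{X'}\ge\delta[d_j]_{16k2^j}.
$$
By (2.2), applied conditionally on $U$,
$$
I(U_j;X'|U)+\E H({\cal L}(X'|U)|\mu)\le h. \eqno(4.3)
$$
Take a finite-valued function $W$ of $X'$ so fine that $\bar X=\E[X'|W,U]$ satisfies $\E\ip{d_j}{\bar X}\ge\E\ip{d_j}{X'}-\epsilon$.

For each value of $U$ apply Lemma 2.3 with
$$
\nu_1={\cal L}(X'|U),\qquad \nu_2={\cal L}(X_{j-1}|U).
$$
Use the resulting coupling to generate $X_j$ from $(W,U)$, with fresh randomness. Then $(U,X_j)$ has the required law, and
$$
I(U_j;X_j)\le I(U;X_{j-1})+I(U_j;X'|U)\le2h=2^j.
$$

Put $Z=\bar X-\E[X_j|W,U]$. By (4.3) and the induction hypothesis, both $\E H(\nu_1|\mu)$ and $\E H(\nu_2|\mu)=I(U;X_{j-1})$ are at most $h$. So
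$$
\E\theta(Z/\beta)\le2(2h+3)\le10h .
$$
By convexity, $\E\theta(Z/(10\beta))\le h$. By (4.3) and data processing, $I(Z;t|U)\le h$. Since $Z$ and $t$ are independent given $U_j$,
$$
\E\ip{d_j}{Z}=\E\ip{t-\E[t|U]}{Z}\le10\beta\,\Delta(U,h).
$$
Finally, $X_j$ and $U_j$ are independent given $(W,U)$, so $\E\ip{d_j}{X_j}=\E\ip{d_j}{\bar X-Z}$. This proves (4.2).

\hd{2. Proof of (4.1).} The variable $U_L$ determines $t$, and $(U_j,X_L)$ has the law of $(U_j,X_j)$. Since $X_L\sim\mu$ is centered,
$$
S_\xi(T)\ge\E\ip{t}{X_L}=\sum_{j=1}^L\E\ip{d_j}{X_j}.
$$
Insert (4.2), (3.1) and (3.2). Let $\epsilon\to0$, and then $\Gamma'\downarrow\Gamma(t)$. The term $j=1$ has defect $\Delta(U_0,1)\le[t-\E t]_1$, so
$$
S_\xi(T)\ge\Big((32k)^{-1/q}-\frac{10\beta C_1}{k}\Big)\Gamma(t)-10\beta\,[t-\E t]_1. \eqno(4.4)
$$
As $q>1$, we can fix $k=k(\beta,q,\kappa)$ for which the coefficient of $\Gamma(t)$ is positive.

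Let $v=t_0-\E t$ with $t_0\in T$. Because $\xi$ is centered,
$$
\E|\ip{v}{\xi}|=2\E\ip{v}{\xi}_+
=2\E\max\big(\ip{t_0}{\xi},\ip{\E t}{\xi}\big)\le2S_\xi(T).
$$
Apply the last assertion of Lemma 2.2 to the seminorm $|\ip{v}{\cdot}|$. With the concavity of $\sigma$, it gives $\ip{v}{z}\le CS_\xi(T)(1+\theta(z))$ for all $z$. Hence $[t-\E t]_1\le CS_\xi(T)$, and (4.4) gives (4.1).

\hd{3. Proof of A.} By (2.1) and $\Lambda_\eta\le\phi$, every law $\nu$ of finite relative entropy satisfies
$$
\theta\Big(\int x\,d\nu\Big)\le H(\nu|{\cal L}(\eta)). \eqno(4.5)
$$
In particular $\E\eta=0$. Let $t=t(\eta)$ maximize $\ip{t}{\eta}$ over $T$. Take any chain of level $1$ for $t$, realized independently of $\eta$ given $t$. By (4.5),
$$
\E\theta(\E[\eta|U_j])\le I(U_j;\eta)\le2^j.
$$
Therefore
$$
S_\eta(T)=\sum_j\E\ip{d_j}{\E[\eta|U_j]}\le\sum_j[d_j]_{2^j}.
$$
So $S_\eta(T)\le\Gamma(t)$, and (4.1) applies.

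\hd{4. Proof of B.} Let $u\ge1$, and let ${\cal E}$ be an event with $\Prob({\cal E})\ge e^{-u}$. We claim that
$$
\E[\,\|\eta\|\mid{\cal E}]\le2\sigma(u)+C\,\E\|\xi\|. \eqno(4.6)
$$
Let $T$ be a finite subset of the dual unit ball containing $0$. Repeat part 3 under the conditional probability $\Prob(\cdot|{\cal E})$, whose expectation we denote by $\E'$. Now (4.5) and (2.2) give $\E'\theta(\E'[\eta|U_j])\le2^j+u$. Choose $i\ge0$ with $2^i\le u<2^{i+1}$. Then
$$
\E'\ip{t}{\eta}=\E'\ip{\E'[t|U_i]}{\E'[\eta|U_i]}+\sum_{j>i}\E'\ip{d_j}{\E'[\eta|U_j]}.
$$
The first term is at most $\sigma(2u)\le2\sigma(u)$, by concavity of $\sigma$. The second is at most $2\sum_j[d_j]_{2^j}$. Minimize over chains and use (4.1). Letting $T$ increase to a dense subset of the dual ball proves (4.6).

Applying (4.6) to the event that $\|\eta\|$ exceeds its right side, we obtain
$$
\Prob\big(\|\eta\|>2\sigma(u)+C\,\E\|\xi\|\big)\le e^{-u},\qquad u\ge1. \eqno(4.7)
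$$
Put $p=\Prob(\|\xi\|>x)$. If $p>e^{-u_0}$, then B holds with any $C\ge e^{u_0}$. Otherwise, take any $u\ge u_0$ with $e^{-u}\ge p$. Lemma 2.2 and (4.7) give $\Prob(\|\eta\|>Cx)\le e^{-u}$. It remains to let $e^{-u}\downarrow p$.

\hd{5. Proof of C.} We may assume $f(0)=0$, so that $f\ge0$. For $r>0$ the set $\{f\le r\}$ is the unit ball of a seminorm. Apply B to it and integrate over $r$. This gives $\E f(\eta/C)\le C\,\E f(\xi)$. By convexity, $\E f(\eta/C^2)\le\E f(\xi)$. Q.E.D.

\hd{Remark 4.1.} Integrating B gives the inversion at the power level:
$$
(\E\|\eta\|^p)^{1/p}\le C^2(\E\|\xi\|^p)^{1/p},\qquad p\ge1.
$$
If $\xi$ and $\eta$ are symmetric, then C holds for all convex $f$, since $f$ may be replaced by its even part. Taking exponential functions then gives back $\Lambda_\eta(\lambda/C)\le\Lambda_\xi(\lambda)$. So in the symmetric case a comparison of moment generating functions is also necessary for the conclusion.

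\section{Main result. Bilateral approach.}

We say that $\xi$ has {\it Gaussian convex concentration with constant $\rho$} if
$$
\Prob\big(|f(\xi)-{\rm Med}\,f(\xi)|\ge r\big)\le2e^{-r^2/\rho^2},\qquad r\ge0, \eqno(5.1)
$$
for all convex $1$-Lipschitz $f$. The vectors $G$ and $\varepsilon$ have this property with an absolute constant [19]. It also holds under a logarithmic Sobolev inequality, and for bounded sequences satisfying the mixing conditions of [10], [16].

Let $D\subset\R^n$ be as in (1.2), with $N=n$. Put
$$
h_D(\lambda)=\sup_{y\in D}\ip{\lambda}{y},\qquad
\phi_D(\lambda)=\sup_{y\in D}\big(\ip{\lambda}{y}-|y|^2/2\big),
$$
$$
B_D(T)=\inf\Big\{\max_{t\in T_1}h_D(t)+S_G(T_2):\ T\subset T_1+T_2,\ \ T_1,T_2\mbox{ finite}\Big\}.
$$

\hd{Theorem 5.1.} {\it Let $\xi$ be centered, take values in $D$ and satisfy (5.1). Suppose that for some $a\in(0,1]$,
$$
\Lambda_\xi(\lambda)\ge\phi_D(a\lambda),\qquad\lambda\in\R^n. \eqno(5.2)
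$$
Then the following hold with $C=C(a,\rho)$.

{\bf A.} For every finite $T$,
$$
C^{-1}B_D(T)\le S_\xi(T)\le C\,B_D(T).
$$

{\bf B.} If $\xi'$ satisfies the same assumptions, then for every seminorm and $x>0$,}
$$
C^{-1}\Prob(\|\xi'\|>Cx)\le\Prob(\|\xi\|>x)\le C\,\Prob(\|\xi'\|>x/C).
$$

\hd{Proof.} Here $\theta(y)=|y|^2/2$ on $D$, and $\theta=\infty$ outside $D$.

We first check (1.5). Let $K$ be closed and convex with $K\cap D\ne\emptyset$, and let $f$ be the distance to $K\cap D$. Using (5.1) on both sides of the median gives
$$
\Prob(\xi\in K)\,\Prob(f(\xi)>r)\le4e^{-r^2/(2\rho^2)}.
$$
The difference of two points of $D$ lies in $2D$. Hence $\xi/a$ is $\theta$-concentrated with $\beta=\max(2,\rho)/a$. It also satisfies (1.1) with $\phi=\phi_D$.

Next we note the implication
$$
\eta\in D\ \mbox{a.s.},\quad \Lambda_\eta\le|\cdot|^2/2
\quad\Longrightarrow\quad\Lambda_\eta\le\phi_D. \eqno(5.3)
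$$
Indeed, under these assumptions $\Lambda_\eta^*\ge|\cdot|^2/2$, and $\Lambda_\eta^*=\infty$ outside $D$. So $\Lambda_\eta^*\ge\theta$.

Applied to linear functions, (5.1) gives $\Lambda_{\xi/C}\le|\cdot|^2/2$. Thus by (5.3) the estimate (5.2) is in fact bilateral:
$$
\phi_D(a\lambda)\le\Lambda_\xi(\lambda)\le\phi_D(C\lambda).
$$
Assertion B follows by applying Theorem 4.1 in both directions.

For the upper bound in A, note that $S_\xi(T_1)\le\max_{T_1}h_D$. Also $S_\xi(T_2)\le CS_G(T_2)$, by Theorem 4.1 with $G$ as the concentrated vector and $\phi=|\cdot|^2/2$.

For the lower bound, consider all random elements $\tau$ of $T$ coupled with $G$. The families $p_t=\Prob(\tau=t)$, $g_t=\E[G{\bf 1}_{\tau=t}]$ form a convex compact set $\Pi$. For vectors $v_t$ in the linear subspace $\{h_D<\infty\}$ put
$$
\Psi(v;p,g)=\sum_{t\in T}\big[p_th_D(v_t)+\ip{t-v_t}{g_t}\big].
$$
Taking $\tau$ constant shows that $\max_\Pi\Psi\ge\max_th_D(v_t)$. Taking $\tau$ to maximize $\ip{t-v_t}{G}$ shows that $\max_\Pi\Psi\ge S_G(\{t-v_t:t\in T\})$. The function $\Psi$ is convex in $v$ and affine in $(p,g)$. By the minimax theorem,
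$$
B_D(T)\le2\inf_v\max_\Pi\Psi=2\max_\Pi\inf_v\Psi.
$$
The last infimum is $-\infty$ unless $\eta=\E[G|\tau]$ takes values in $D$. In that case it equals $\E\ip{\tau}{\eta}\le S_\eta(T)$. By Jensen's inequality and (5.3), $\Lambda_\eta\le\phi_D$. So Theorem 4.1 gives $S_\eta(T)\le CS_\xi(T)$. Q.E.D.

\section{Consequences. Examples.}

\hd{Example 6.1. The Gaussian envelope.} Take $D=\R^n$. If a centered $\xi$ satisfies (5.1) and $\Lambda_\xi(\lambda)\ge a^2|\lambda|^2/2$, then
$$
S_\xi(T)\asymp S_G(T)
$$
for all finite $T$, with constants depending only on $a,\rho$. So the Sudakov minoration and the majorizing measure theorem hold for $\xi$.

\hd{Example 6.2. The Bernoulli theorem without independence.} Let $\xi$ be centered and satisfy (5.1). Suppose that
$$
|\xi_i|\le1,\qquad \E e^{\ip{\lambda}{\xi}}\ge\prod_i\cosh(a\lambda_i),\quad\lambda\in\R^n. \eqno(6.1)
$$
Take $D=[-1,1]^n$. Comparing derivatives in one variable shows that
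$$
\phi_D(\lambda/2)\le\sum_i\ln\cosh\lambda_i\le\phi_D(\lambda).
$$
So Theorem 5.1 applies to both $\xi$ and $\varepsilon$. With constants depending only on $a,\rho$,
$$
S_\xi(T)\asymp S_\varepsilon(T)\asymp
\inf_{T\subset T_1+T_2}\Big\{\max_{t\in T_1}\sum_i|t_i|+S_G(T_2)\Big\}.
$$
The second equivalence is the theorem of [1] for finite sets. Moreover, $\|\sum\xi_ix_i\|$ and $\|\sum\varepsilon_ix_i\|$ have comparable tails for vectors $x_i$ in any Banach space. In particular, the contraction principle holds for these dependent variables:
$$
\E\Big\|\sum_i\alpha_i\xi_ix_i\Big\|\le C\max_i|\alpha_i|\ \E\Big\|\sum_i\xi_ix_i\Big\|.
$$

\hd{Example 6.3. Stationary sequences.} Let $\omega=(\omega_j)_{j\in\mathbb Z}$ be i.i.d. Let $g$ be measurable, with $\E g(\omega)=0$ and
$$
|g(\omega)-g(\omega')|\le\sum_ja_j{\bf 1}_{\omega_j\ne\omega'_j},\qquad\sum_ja_j\le1. \eqno(6.2)
$$
Put $\xi_k=g((\omega_{k+j})_j)$ and $c_k=\E\xi_0\xi_k$. {\it If the spectral density $\sum c_ke^{ikx}$ has no real zeros, then Example 6.2 applies to $(\xi_1,\ldots,\xi_n)$, with constants independent of $n$.}

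After scaling, this covers $\xi_k=f(2^kx)$ on $[0,1]$, for a H\"older function $f$ of period $1$ and mean zero whose spectral density has no zeros. For trigonometric lacunary series the equivalence with signs is classical; see [14].

Let us verify the assumptions. Clearly $|\xi_k|\le1$. A convex $1$-Lipschitz function $f$, with subgradient $\partial f$ at $\xi(\omega)$, satisfies
$$
f(\xi(\omega))-f(\xi(\omega'))\le\sum_j\Big(\sum_k|\partial_kf|\,a_{j-k}\Big){\bf 1}_{\omega_j\ne\omega'_j}.
$$
The weights have $\ell_2$ norm at most $1$. So (5.1) follows from Talagrand's convex distance inequality [19], after approximating $g$ uniformly by functions of finitely many coordinates.

Let ${\cal F}_j=\sigma(\omega_i:i\le j)$ and $P_j=\E[\cdot|{\cal F}_j]-\E[\cdot|{\cal F}_{j-1}]$. Then $|P_j\xi_k|\le a_{j-k}$, so $c\in\ell_1$. By Wiener's lemma, $c$ has a convolution inverse $\bar c\in\ell_1$. Put $M=\|\bar c\|_1$. Given $\lambda$, extended by zero, and $0<\epsilon<1/(2M)$, set
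$$
y_k=\epsilon\,{\rm sign}(\lambda_k)\min(|\lambda_k|,1),\qquad
u=\bar c*y,\qquad \varphi_j=\sum_lu_lP_j\xi_l.
$$
Then $|\varphi_j|\le\epsilon M$ and $\sum_j\|\varphi_j\|_\infty<\infty$. So $d{\bf Q}=\prod_j(1+\varphi_j)\,d\Prob$ is a probability measure. For any $h$ that satisfies the first inequality in (6.2) with summable coefficients,
$$
\E_{\bf Q}h-\E h=\sum_j\E_{\bf Q}\,\E[\varphi_jP_jh|{\cal F}_{j-1}]. \eqno(6.3)
$$

Put $h_{jkl}=\E[P_j\xi_k\cdot P_j\xi_l|{\cal F}_{j-1}]$. By (6.3), $\E_{\bf Q}\xi_k=\sum_{j,l}u_l\E_{\bf Q}h_{jkl}$, whereas $y_k=\sum_{j,l}u_l\E h_{jkl}$. The function $h_{jkl}$ is bounded by $a_{j-k}a_{j-l}$, and its coefficients in (6.2) sum to at most $4$. Applying (6.3) to it gives
$$
|\E_{\bf Q}\xi_k-y_k|\le\sum_le_{k-l}|u_l|,\qquad
e_m=\sum_j\min(2a_ja_{j+m},\,4\epsilon M).
$$
By dominated convergence, $\|e\|_1\to0$ as $\epsilon\to0$.

The rearrangement inequality gives $\sum_k|\lambda_k||y_{k+m}|\le\ip{\lambda}{y}$ for every $m$. Also
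$$
H({\bf Q}|\Prob)\le\sum_j\E_{\bf Q}\varphi_j\le\sum_j\|\varphi_j\|_\infty^2
\le M^2|y|^2\le\epsilon M^2\ip{\lambda}{y}.
$$
Hence (2.1) gives, for small $\epsilon$ not depending on $n$ or $\lambda$,
$$
\Lambda_\xi(\lambda)\ge\big(1-M\|e\|_1-\epsilon M^2\big)\ip{\lambda}{y}
\ge\frac\epsilon2\sum_k\min(\lambda_k^2,|\lambda_k|).
$$
This implies (6.1) with $a=\epsilon/2$.

\hd{Example 6.4. Concentration cannot be omitted.} Fix $\delta\in(0,1)$ and put $\gamma=3\delta^4/4$. Let $N$ be an integer-valued variable with $\Prob(N>j)=e^{-\gamma j}$, $j\ge0$. Put $\xi_i=N^{-1/2}\sum_{j\le N}\varepsilon_{ij}$, with independent signs that are independent of $N$. Then
$$
(1-\delta^2)|\lambda|^2/2\le\Lambda_\xi(\lambda)\le|\lambda|^2/2.
$$
For the lower bound, use $\ln\cosh s\ge s^2/2-s^4/12$ on the event $N\ge|\lambda|^2/(3\delta^2)$, which has probability at least $e^{-\delta^2|\lambda|^2/4}$.

This is the vector form of the bilateral hypothesis of [12]. Yet $\E\max_i|\xi_i|\le\E\sqrt N$ is bounded in $n$, while $\E\max_i|G_i|\asymp\sqrt{\ln n}$.

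\section{Concluding remarks.}

We have not proved Theorem 4.1 for an arbitrary convex $\phi$. The inequality $q>1$ is used in Lemma 2.2 and in (4.4), so the exponential and Poisson envelopes are not covered. The remaining conditions of Definition 1.1 are needed only for Theorem 3.1. It would be interesting to know whether the inversion holds for every centered vector that is concentrated at the rate of its own Cram\'er transform.

\vspace{6mm}
{\bf References.}

\begin{enumerate}
\item {\bf Bednorz W., Lata{\l}a R.} {\it On the boundedness of Bernoulli processes.} Ann. of Math. {\bf 180} (2014), 1167--1203.

\item {\bf Bednorz W., Martynek R., Meller R.} {\it Sudakov minoration for unconditional log-concave vectors.} arXiv:2609.31782.

\item {\bf Frieze A., Kannan R.} {\it Quick approximation to matrices and applications.} Combinatorica {\bf 19} (1999), 175--220.

\item {\bf Gozlan N., Roberto C., Samson P.-M., Tetali P.} {\it Kantorovich duality for general transport costs and applications.} J. Funct. Anal. {\bf 273} (2017), 3327--3405.

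\item {\bf van Handel R.} {\it On the subgaussian comparison theorem.} arXiv:2512.18588.

\item {\bf Hu X., Wang H., Wu X.} {\it The decomposition theorem for canonical processes with log-concave tails.} arXiv:2609.24301.

\item {\bf Lata{\l}a R., Tkocz T.} {\it A note on suprema of canonical processes based on random variables with regular moments.} Electron. J. Probab. {\bf 20} (2015).

\item {\bf Lata{\l}a R., Wojtaszczyk J.O.} {\it On the infimum convolution inequality.} Studia Math. {\bf 189} (2008), 147--187.

\item {\bf Liu J.} {\it Simple and sharp generalization bounds via lifting.} arXiv:2508.18682.

\item {\bf Marton K.} {\it A measure concentration inequality for contracting Markov chains.} Geom. Funct. Anal. {\bf 6} (1996), 556--571.

\item {\bf Maurey B.} {\it Some deviation inequalities.} Geom. Funct. Anal. {\bf 1} (1991), 188--197.

\item {\bf Ostrovsky E., Sirota L.} {\it Inversion of Tchebychev-Tchernov inequality.} arXiv:1711.06896.

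\item {\bf Pathak R., Zhivotovskiy N.} {\it A remark on the majorizing measures theorem for general processes.} arXiv:2606.03973.

\item {\bf Pe{\l}czy\'nski A.} {\it Commensurate sequences of characters.} Proc. Amer. Math. Soc. {\bf 104} (1988), 525--531.

\item {\bf Rockafellar R.T.} {\it Convex Analysis.} Princeton University Press, 1970.

\item {\bf Samson P.-M.} {\it Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes.} Ann. Probab. {\bf 28} (2000), 416--461.

\item {\bf Talagrand M.} {\it Regularity of Gaussian processes.} Acta Math. {\bf 159} (1987), 99--149.

\item {\bf Talagrand M.} {\it The supremum of some canonical processes.} Amer. J. Math. {\bf 116} (1994), 283--325.

\item {\bf Talagrand M.} {\it Concentration of measure and isoperimetric inequalities in product spaces.} Publ. Math. IH\'ES {\bf 81} (1995), 73--205.

\item {\bf Zhang A.R., Zhou Y.} {\it On the non-asymptotic and sharp lower tail bounds of random variables.} arXiv:1810.09006.
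\end{enumerate}

\end{document}
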